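# Online Switching Control with Missing Observations: A Critical Arrival Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online switching among $N$ stabilizing controllers of a known nonlinear system when each observation reaches the supervisor only with probability $q$. With complete observations, the disturbances can be replayed for every candidate, and the regret over $T$ steps is $O(\sqrt{T\log N})$. We show that this guarantee has a sharp threshold at $q=\rho^2$, where $\rho$ is the rate of incremental stability. For $q>\rho^2$, the regret is still $O(\sqrt{T\log N})$. For $q<\rho^2$ and fixed $N\ge2$, the minimax regret is $\widetilde\Theta(T^{(2-\theta)/(3-\theta)})$, where $\theta=\log\rho^2/\log q$. Every exponent between $1/2$ and $2/3$ therefore occurs. If the dependence on $N$ must stay logarithmic, the best exponent is $1-\theta/2$. The proposed algorithm keeps the state uniformly bounded, and the lower bounds hold for convex costs known in advance.

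## 1 Introduction

We consider a supervisor that switches among candidate feedback controllers to reduce a cumulative cost under adversarial disturbances. The controllers run at the plant, but some of the supervisor's measurements are lost, as happens with sensor outages or an unbuffered link.

Two feedback models have been studied for online switching control. When the learner relies on the incurred costs, Li et al. (2023) obtain regret $\widetilde O(N^{1/3}T^{2/3})$, even with unknown dynamics and unstable candidates. For a known plant with revealed cost functions, Nakamura, Ito and Ishii (2026) obtain $O(\sqrt{T\log N})$. They extract the effect of each disturbance from the observed transition and replay it along the trajectory of every candidate. Xu (2026) uses the same counterfactual trajectories for linear systems with convex costs. The replay is recursive, so after one missing observation the later counterfactual states can no longer be computed exactly.

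This raises a question: *what fraction of the observations does square-root regret need?* Known results suggest that any positive fraction is enough. In the experts problem, losing a constant fraction of the feedback costs only a constant factor (Cesa-Bianchi et al., 2005). In Kalman filtering, a positive critical arrival probability arises only for unstable plants (Sinopoli et al., 2004).

Our main contribution is to show that switching control has a positive critical probability even when every closed loop is a contraction, and to determine the regret on both sides of it. A disturbance that is $k$ steps old affects a counterfactual cost by about $\rho^k$. Measuring this effect can require $k$ consecutive observations, which arrive with probability $q^k$. The resulting variance $\rho^{2k}/q^k$ is summable exactly when $q>\rho^2$. For $\rho=0.99$, the critical loss rate is about $2\%$. At $5\%$ loss, the optimal exponent of $T$ is about $0.62$ for fixed $N$, and about $0.80$ for bounds logarithmic in $N$. For every $q>0$, the exponent for fixed $N$ is below the bandit exponent $2/3$.

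Rates between $T^{1/2}$ and $T^{2/3}$ are known for bandits with switching costs and a budget of extra observations (Cheng et al., 2023). They arise there when a vanishing fraction of the losses is observed. Cesa-Bianchi et al. (2026) characterize the feedback graphs that allow square-root regret with switching costs. Neither model has dynamics. The closest statistical phenomenon is in off-policy evaluation, where estimation rates depend on a ratio of mixing to overlap (Hu and Wager, 2023).

Several of our tools are borrowed. The dwell-time filter is from Nakamura et al. (2026), and the telescoping estimator follows Glynn and Rhee (2014). Correcting a prediction by an importance-weighted residual is standard (Rakhlin and Sridharan, 2013). Our stop-loss rule is a variant of the loss-triggered detours of Gan (2026), and is related to the shrinking dartboard (Geulen et al., 2010). The lower bound uses the multiscale random walk of Dekel et al. (2014), with added noise as in Shi et al. (2022) and Cheng et al. (2023). We combine it with a plant that splits each loss into secret shares spread over consecutive disturbances.

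**Organization:** Section 2 states the problem, and Section 3 describes the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

**Notation:** We write $\mathbb I[\cdot]$ for the indicator, $\|\cdot\|$ for the Euclidean norm, and $(a)_+=\max\{a,0\}$. For a distribution $p$ and a vector $L$, the mean and variance of $L(i)$ under $i\sim p$ are $\langle p,L\rangle$ and $\mathrm{Var}_p(L)$. Functions of vectors act entrywise. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2 Problem Formulation

The plant is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad u_t=\pi_{I_t}(x_t),\qquad I_t\in\mathcal P:=\{1,\dots,N\},$$
with $N\ge2$ and horizon $T\ge2$. The learner knows $f$, $x_0$ and the controllers $\pi_i$, and chooses $I_t$. The function $c_t$ is revealed at the end of step $t$. Let $x_t^{(i)}$ be the state under the fixed controller $\pi_i$, and let $c_t^{(i)}:=c_t(x_t^{(i)},\pi_i(x_t^{(i)}))$. The regret is
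$$R_T:=\mathbb E\sum_{t=0}^{T-1}c_t(x_t,u_t)-\min_{i\in\mathcal P}\sum_{t=0}^{T-1}c_t^{(i)}.$$

The first four assumptions are those of Nakamura et al. (2026). Our $\rho$ is their $\rho_\delta$.

**Assumption 1 (Adversary).** The disturbances and cost functions are chosen before play, and $\|w_t\|\le W$.

**Assumption 2 (Costs).** For all $t,x,x',u,u'$,
$$|c_t(x,u)-c_t(x',u')|\le\big[L_{c1}\{\max(\|x\|,\|x'\|)+\max(\|u\|,\|u'\|)\}+L_{c2}\big](\|x-x'\|+\|u-u'\|).$$

**Assumption 3 (Candidates).** Each $\pi_i$ is $L_\pi$-Lipschitz, with $\|\pi_i(0)\|\le\bar\pi_0$. There are $\kappa,\kappa_\delta\ge1$, $\beta\ge0$ and $\rho_0,\rho\in(0,1)$ such that any two trajectories with the same candidate and the same admissible disturbances satisfy
$$\|x_t\|\le\kappa\rho_0^t\|x_0\|+\beta W,\qquad \|x_t-x_t'\|\le\kappa_\delta\rho^t\|x_0-x_0'\|.$$
These two properties are called E-ISS and $\delta$-ES.

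**Assumption 4 (Replayability).** There are known maps $\psi,F$ such that $F(\tilde x,\tilde u,\psi(x,u,f(x,u,w)))=f(\tilde x,\tilde u,w)$ for all arguments.

We call $z_t:=\psi(x_t,u_t,x_{t+1})$ the effect of $w_t$. The next assumption replaces full observation of the state.

**Assumption 5 (Lossy reports).** Let $\gamma_0,\gamma_1,\dots$ be independent Bernoulli variables with known mean $q\in(0,1)$, independent of the adversary and of the learner's randomization. At the end of step $t$, the learner receives a report if and only if $\gamma_t=1$. We consider two models:

- a *state report* is $x_{t+1}$;
- an *effect report* is the pair $(z_t,\,c_t(x_t,u_t))$.

State reports with $q=1$ would give the setting of Nakamura et al. (2026). In both models, the learner knows $z_t$ and the incurred cost $c_t(x_t,u_t)$ whenever $\gamma_{t-1}=\gamma_t=1$. Our algorithm uses nothing else from the reports.

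Define
$$\theta:=\frac{\log\rho^2}{\log q}.$$
Then $\rho^2=q^\theta$, and $\theta<1$ exactly when $q<\rho^2$. The letter $C$ denotes constants that may depend on $q$, $\|x_0\|$ and the parameters in Assumptions 1–3. They do not depend on $T$, $N$, the dimensions, or the tuning of the algorithm.

## 3 Algorithm Design

The algorithm works in blocks. It produces tentative selections $J_t$ and passes them through a dwell-time filter.

### 3.1 Dwell-Time Filter

Let $\tau$ be the least positive integer with $\kappa\rho_0^\tau<1$. Set $I_0=J_0$. For $t\ge1$, set $I_t=J_t$ if at least $\tau$ steps have passed since the last switch (or since time $0$), and set $I_t=I_{t-1}$ otherwise. The following facts are from Nakamura et al. (2026). Appendix A gives a proof in the form we need.

**Lemma 1.** For every tentative sequence,
$$\|x_t\|\le X:=\kappa\|x_0\|+\Big(\frac{\kappa}{1-\kappa\rho_0^\tau}+1\Big)\beta W.$$
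If $J_t=i$ throughout an interval, then the sum of $|c_t(x_t,u_t)-c_t^{(i)}|$ over that interval is at most $C$.

On the set $\{\|x\|\le X,\ \|u\|\le L_\pi X+\bar\pi_0\}$, each $c_t$ is $C$-Lipschitz and within $C$ of $c_t(0,0)$. After a known shift and a fixed rescaling, we may assume in Sections 3 and 4 that $c_t$ takes values in $[0,1]$ on this set. In particular, $R_T\le T$.

### 3.2 Replay from Incomplete Data

For $0\le k\le t$, start controller $i$ from the state $0$ at time $t-k$ and apply the true disturbances. Let $c_{t,k}^{(i)}$ be its cost at time $t$. By Assumption 4, this number can be computed from $z_{t-k},\dots,z_{t-1}$. By E-ISS, this trajectory and $x_t^{(i)}$ have norm at most $X$. Hence $\delta$-ES gives
$$|c_{t,k}^{(i)}-c_t^{(i)}|\le C\rho^k. \tag{1}$$

Fix a block $\{t_0,\dots,t_0+m-1\}$ and a depth $K$. With $K_t:=\min\{K,(t-t_0-1)_+\}$, define
$$h_t(i):=c_{t,0}^{(i)}+\sum_{k=1}^{K_t}\frac{\gamma_{t-k-1}\cdots\gamma_{t-1}}{q^{k+1}}\big(c_{t,k}^{(i)}-c_{t,k-1}^{(i)}\big). \tag{2}$$
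Every term with a nonzero coefficient is computable. The value $h_t(i)$ depends only on arrivals inside the block, and not on the learner's selections.

Summing over the block, put $L(i):=\sum_tc_t^{(i)}$ and $\widetilde H(i):=\sum_th_t(i)$. Let $H(i)$ be the projection of $\widetilde H(i)$ onto $[-m,2m]$.

The learner also keeps a running estimate of its own cost:
$$Y_t:=\sum_{t_0<s<t}\frac{\gamma_{s-1}\gamma_s}{q^2}\,c_s(x_s,u_s)\in[0,m/q^2],\qquad Y:=Y_{t_0+m}.$$
Let $Y_t^i$ and $Y^i$ be the values these would take if $J_t=i$ throughout the block.

Expectations that concern one block are conditional on everything before it. Under this conditioning, the trajectory with $J_t\equiv i$ is deterministic. Lemma 1 therefore gives
$$\Big|\mathbb EY_t^i-\sum_{t_0\le s<t}c_s^{(i)}\Big|\le C. \tag{3}$$

The next lemma bounds the estimation errors. It is proved in Appendix B.

**Lemma 2.** Let $V_K:=\sum_{k=0}^K\sqrt{k+1}\,(\rho/\sqrt q)^k$.

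(i) For each $i$, $\ |\mathbb E\widetilde H(i)-L(i)|\le C(1+m\rho^K)$ and $\mathrm{Var}\,\widetilde H(i)\le CmV_K^2$.

(ii) Suppose $q<\rho^2$ and $K=\lceil\log m/\log(1/q)\rceil$. There is a number $\Lambda$, determined by $m$ and the problem constants, with $\sqrt m\le\Lambda\le Cm^{1-\theta/2}\log^2(2m)$ and the following property. For each $i$, the variable $Z(i):=|\widetilde H(i)-L(i)|+|Y^i-L(i)|$ satisfies
$$\mathbb EZ(i)^2\le C\Lambda^2,\qquad \mathbb E(Z(i)-\Lambda)_+\le C.$$

### 3.3 Stop-Loss Sampling

Updating Hedge once per block creates a regret term proportional to $\mathrm{Var}_p(L)$, which can be of order $m^2$. One extra switch per block cancels it.

Draw $A,B\sim p$ and $U\sim\mathrm{Unif}[0,m/q^2]$ independently. The *stop-loss rule* sets $J_t=A$ if $Y_t\le U$, and $J_t=B$ otherwise. Since $Y_t$ is nondecreasing, the selection changes at most once. The following bound is proved in Appendix C.

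**Lemma 3.** In a block played with the stop-loss rule,
$$\mathbb E\sum_tc_t^{(J_t)}\le\langle p,L\rangle-\frac{q^2}{2m}\mathrm{Var}_p(L)+C.$$

The full procedure has two versions. The plain version trusts $H$. The corrected version uses the incurred costs to remove the bias of $H$.

> **Algorithm 1.** Input: $m$, $K$, $\eta$, and, for the corrected version, $\Lambda$. Start with $p$ uniform. In each block:
>
> 1. Draw $A,B,U$ as above and toss an independent fair coin.
> 2. On heads, set $J_t=A$ throughout the block. On tails, use the stop-loss rule. Obtain $I_t$ from the dwell-time filter.
> 3. Compute $H$. In the plain version, set $Q=0$. In the corrected version, set
> $$Q(i)=\frac{2}{p_i}\,\mathbb I[\text{heads},\,A=i]\,\big(Y-H(i)+\Lambda\big)_+.$$
> 4. With $G=H+Q$, replace $p$ by the distribution proportional to $p_ie^{-\eta G(i)}$.

## 4 Regret Guarantee

**Theorem 4.** Suppose that Assumptions 1–5 hold, with either kind of report. Algorithm 1, tuned as in the proof, satisfies $\|x_t\|\le X$ for all $t$, and
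$$R_T\le C\cdot\begin{cases}\sqrt{T\log N},&q>\rho^2,\\[2pt] \sqrt{T\log N}\,\log^{3/2}T,&q=\rho^2,\\[2pt] \min\Big\{N^{\frac1{3-\theta}}T^{\frac{2-\theta}{3-\theta}}\log^5T,\ \ T^{1-\frac\theta2}\sqrt{\log T\log N}\Big\},&q<\rho^2.\end{cases}$$

**Proof.** The state bound is Lemma 1. For the analysis, complete the last block with zero costs and zero disturbances.

*A bound for both versions.* Let $m\le T$ and $\eta\le q^2/(12m)$. Suppose there are numbers $\Lambda_0,b,v$ such that, in every block and for every $i$,
$$|\mathbb EG(i)-L(i)-\Lambda_0|\le b,\qquad \mathbb E\langle p,(H-L)^2+Q^2\rangle\le v.$$
We claim that
$$R_T\le\frac{\log N}{\eta}+C\,\frac Tm\,(1+b+\eta v). \tag{4}$$

A block consists of at most two intervals on which $J_t$ is constant. Lemmas 1 and 3, averaged over the coin, give
$$\mathbb E\sum_tc_t(x_t,u_t)\le\langle p,L\rangle-3\eta\,\mathrm{Var}_p(L)+C. \tag{5}$$

Put $\bar L=\langle p,L\rangle\in[0,m]$. Since $G\ge-m$, we have $\eta(G-\bar L)\ge-1$. We use $e^{-y}\le1-y+y^2$ for $y\ge-1$, and then $G-\bar L=(L-\bar L)+(H-L)+Q$. This gives
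$$\begin{aligned}-\frac1\eta\log\langle p,e^{-\eta G}\rangle&\ge\langle p,G\rangle-\eta\langle p,(G-\bar L)^2\rangle\\&\ge\langle p,G\rangle-3\eta\,\mathrm{Var}_p(L)-3\eta\langle p,(H-L)^2+Q^2\rangle.\end{aligned}$$
Summed over the blocks, the left side telescopes to at most $\sum G(i)+(\log N)/\eta$, for any $i$. After taking expectations, $\Lambda_0$ cancels, and
$$\mathbb E\sum_{\text{blocks}}\big[\langle p,L\rangle-3\eta\,\mathrm{Var}_p(L)-L(i)\big]\le\frac{\log N}\eta+\Big\lceil\frac Tm\Big\rceil(2b+3\eta v).$$
Together with (5), this proves (4).

*The plain version.* Since $L\in[0,m]^N$, the projection satisfies
$$|H-L|\le|\widetilde H-L|,\qquad |H-\widetilde H|\le(|\widetilde H-L|-m)_+\le(\widetilde H-L)^2/m.$$
By Lemma 2(i), we may take
$$\Lambda_0=0,\qquad v=C(mV_K^2+m^2\rho^{2K}),\qquad b=C(1+m\rho^K)+v/m.$$
With $\eta=q^2/(12m)$, inequality (4) becomes $R_T\le C(m\log N+TV_K^2/m+T\rho^K)$.

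Choose $K=\lceil\log T/\log(1/q)\rceil$ and $m=\lceil V_K\sqrt{T/\log N}\rceil$. Then
$$R_T\le C\big(V_K\sqrt{T\log N}+T^{1-\theta/2}\big).$$
If $m>T$ or $\log N>T$, this bound follows instead from $R_T\le T$.

The quantity $V_K$ is at most $C$ for $q>\rho^2$, at most $C\log^{3/2}T$ for $q=\rho^2$, and at most $CT^{(1-\theta)/2}\sqrt{\log T}$ for $q<\rho^2$. This proves every bound except the first term of the minimum.

*The corrected version.* Let $q<\rho^2$. We may assume $N\le T$, since the remaining bound is trivial otherwise. Take $K$ and $\Lambda$ from Lemma 2(ii).

The event $\{\text{heads},A=i\}$ has probability $p_i/2$ and is independent of the arrivals in the block. On this event, $Y=Y^i$. Hence
$$\mathbb EQ(i)=\mathbb E(Y^i-H(i)+\Lambda)_+=\mathbb EY^i-\mathbb EH(i)+\Lambda+\mathbb E(H(i)-Y^i-\Lambda)_+.$$
Since $|Y^i-H(i)|\le Z(i)$, the last term lies in $[0,C]$. By (3), we may take $\Lambda_0=\Lambda$ and $b=C$. Moreover,
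$$\mathbb E\langle p,Q^2\rangle=2\sum_i\mathbb E(Y^i-H(i)+\Lambda)_+^2\le CN\Lambda^2$$
and $|H-L|\le Z$, so we may take $v=CN\Lambda^2$.

Choose $\eta=q^2/(12N\Lambda^2)$, which is admissible because $\Lambda^2\ge m$. Then (4) gives
$$R_T\le C\big(Nm^{2-\theta}\log^4(2m)\log N+T/m\big).$$
Taking $m=\lceil(T/N)^{1/(3-\theta)}\rceil$ completes the proof. ∎

## 5 Lower Bounds

The experts problem is the special case $\pi_i\equiv\mathbf e_i$, $c_t(x,u)=\max_i\ell_t(i)u_i$, where $\mathbf e_i$ is the $i$th basis vector and $\ell_t\in[0,1]^N$. The rate $\sqrt{T\log N}$ therefore cannot be improved (Cesa-Bianchi and Lugosi, 2006). Below the threshold we have the following result.

**Theorem 5.** Let $0<q<\rho^2<1$. There are $c,T_0>0$, depending only on $q$ and $\rho$, such that the following holds for all $N\ge2$ and $T\ge T_0$. In each case below, there are a plant, $N$ candidates and a known sequence of convex costs for which every algorithm has
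$$R_T\ge c\,\Phi/\log^{7/2}T$$
on some disturbance sequence. Assumptions 1–4 hold with $\delta$-ES rate $\rho$ and constants depending only on $\rho$.

(a) With effect reports, $\ \Phi=\min\big\{N^{\frac1{3-\theta}}T^{\frac{2-\theta}{3-\theta}},\ T^{1-\frac\theta2}\big\}$.

(b) With state reports, even if each also contains the effect report, $\ \Phi=\min\big\{N^{\frac{1-\theta}{3-\theta}}T^{\frac{2-\theta}{3-\theta}},\ T^{1-\frac\theta2}\big\}$.

For effect reports, Theorems 4 and 5 agree up to logarithms in both $N$ and $T$. For state reports, they agree for every fixed $N$ and for $N\ge T^{1-\theta/2}$. Between these ranges, the dependence on $N$ under state reports remains open.

**Proof.** We may assume $N\le T^{1-\theta/2}$. Otherwise, use $\lfloor T^{1-\theta/2}\rfloor$ distinct candidates and repeat one of them, which changes $\Phi$ by at most a factor of $2$. In both cases we then have $N\le\Phi<T$.

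*Step 1: Parameters.* Put $\lambda=1$ in case (a) and $\lambda=N$ in case (b). For a small constant $c_0$, let
$$j=\Big\lceil\frac{\log(\lambda T/\Phi)}{\log(1/q)}\Big\rceil,\qquad g=\frac{c_0\Phi}{T\log^{3/2}T}.$$
In (a), let $K=\lceil\log(16T)/\log(1/q)\rceil+1$, so that $K>j$. In (b), let $K=j$. Then $1\le j\le K\le C\log T$.

We have $\rho^{-2j}\le C(\lambda T/\Phi)^\theta$ and $\lambda^\theta\Phi^{3-\theta}\le NT^{2-\theta}$. Therefore
$$\lambda Tq^j\le\Phi,\qquad g^2\rho^{-2j}\log^3T\le Cc_0^2\,N/\Phi. \tag{6}$$

Set $\varepsilon=g\rho^{1-K}$. In (a), $\varepsilon\le Cc_0\Phi T^{\theta/2-1}\le Cc_0$. In (b), (6) and $N\le\Phi$ give $\varepsilon\le Cc_0$. We take $c_0$ small enough that $\varepsilon\le1/4$.

*Step 2: The plant.* Let $d=K-j+1$. The state is $x=(y,\bar u,\bar w)$, where the coordinates of $y\in\mathbb C^d$ are indexed by *levels* $k=j,\dots,K$. The input lies in $\mathbb R^N$. The disturbance is $w=(w^1,\dots,w^N)$ with $w^i\in\mathbb C^{2d}$.

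Let $\Pi$ be the projection onto $\mathcal D=\{(\Omega,a)\in\mathbb C^d\times\mathbb C^d:\|\Omega\|_\infty\le1,\ \|a\|\le1\}$. The dynamics are
$$(\Omega_t,a_t)=\Pi\Big(\sqrt{2dN}\sum_iu_{t,i}w_t^i\Big),\qquad y_{t+1}^k=\rho\,\Omega_t^ky_t^k+a_t^k,\qquad \bar u_{t+1}=u_t,\qquad \bar w_{t+1}=w_t.$$
Take $\pi_i\equiv\mathbf e_i$, $x_0=0$ and $W=1$. Elements of $\mathcal D$ have squared norm at most $2d$, so the adversary can assign any element of $\mathcal D$ to each candidate at each step.

Assumption 3 holds with $\kappa=\kappa_\delta=1$, $\rho_0=\rho$ and $\beta=2+1/(1-\rho)$. Assumption 4 holds with $z_t=\bar w_{t+1}=w_t$ and $F=f$.

Let $M=\lfloor(T-1)/K\rfloor$, and use the convex, $3$-Lipschitz costs
$$c_t(x,u)=2\|u-\bar u\|+\mathbb I\big[t\in\{K,2K,\dots,MK\}\big]\,\frac1K\sum_k\operatorname{Im}y^k.$$
Each switch costs $2\sqrt2$.

*Episode* $n\in\{1,\dots,M\}$ consists of the steps $nK-l$ with *positions* $l=K,\dots,1$. Its *terminal cost* is the second term of $c_{nK}$. After the last episode, $w_t=0$.

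*Step 3: Secret sharing.* For $\phi\in\mathbb R$, let $[\phi]$ be its projection onto $[-1,1]$. Let $\zeta(\phi)$ be the point on the right half of the unit circle with imaginary part $[\phi]$.

To give a candidate the *payload* $\phi$ at level $k$ in an episode, draw *shares* $\omega_1,\dots,\omega_k$ uniformly from the unit circle, subject to $\prod_l\omega_l=\zeta(\phi)$. At position $l$, assign that candidate
$$(\Omega^k,a^k)=\begin{cases}(0,0),&l>k,\\(0,\omega_k),&l=k,\\(\omega_l,0),&l<k.\end{cases}$$
At the end of the episode, $y^k$ equals $\rho^{k-1}$ times the product of the shares of the candidates actually applied. Terminal costs therefore lie in $[-1,1]$. If one candidate is used throughout the episode, then $\operatorname{Im}y^k=\rho^{k-1}[\phi]$.

Let all variables $\xi_{n,\cdot}$ below be independent $\mathcal N(0,\sigma^2)$, where $\sigma=c_1/\log T$. Following Dekel et al. (2014), put
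$$\mu_0=0,\qquad \mu_n=\mu_{n^-}+\xi_{n,0},$$
where $n^-$ is $n$ with its lowest nonzero binary digit set to zero. Let $D=\lfloor\log_2M\rfloor+1$. Each $\mu_n$ is a sum of at most $D$ increments. Each integer lies in at most $D$ of the intervals $(n^-,n]$, because intervals of equal length are disjoint.

Under hypothesis $\chi\in\{0,1,\dots,N\}$, episode $n$ has the following payloads.

- **Case (a).** Level $j$ carries $\mu_n$, and each level $k$ with $j<k<K$ carries $\xi_{n,k}$. At these levels all candidates have the same shares. At level $K$, candidate $i$ has its own independent shares, with payload $-\varepsilon\,\mathbb I[i=\chi]$.
- **Case (b).** At the single level $K$, candidate $i$ has its own independent shares, with payload $\mu_n+\xi_{n,i}-\varepsilon\,\mathbb I[i=\chi]$.

Let $r_n\in\{0,\dots,K\}$ be the number of consecutive delivered reports at the end of episode $n$. If $r_n<K$, the report at position $r_n+1$ is lost. Let $i_n$ be the candidate applied at that position.

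We realize the shares in a convenient way. First draw *null shares* with product $1$. At level $k$, multiply one of them by $\zeta(\phi)$: the one at position $r_n+1$ if $k>r_n$, and the one at position $1$ otherwise. The law of the shares does not depend on which position is multiplied. The disturbances therefore have the prescribed law and remain independent of the arrivals.

Let $\mathcal U$ collect the arrivals, the null shares and the learner's random seed. Let $\Xi_n$ collect $\mu_n$ and the variables $\xi_{n,k}$ or $\xi_{n,i}$ in the list of payloads. Then $\mathcal U$ and $\Xi=(\Xi_n)_n$ are independent.

Let $\mathcal E$ be the event that all entries of $\Xi$ have absolute value at most $1/4$ and, in case (a), that all $r_n\le K-2$. The vector $\Xi$ has at most $3T^2$ entries, each of variance at most $D\sigma^2$. In (a), $Tq^{K-1}\le1/16$. A Gaussian union bound thus gives $\mathbb P[\mathcal E]\ge7/8$ for a small absolute constant $c_1$.

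*Step 4: Hiding the best candidate.* We show that hypothesis $i\ge1$ looks like hypothesis $0$ with slightly shifted Gaussian variables.

In case (a), every payload of episode $n$ sits either in a lost report or at the last position. All selections in that episode are therefore determined by $\mathcal U$ and the earlier episodes. Afterwards, the learner sees the payloads only through the levels $k\le r_n$ and through the terminal cost.

Suppose $r_n\le K-2$, and let $P_n$ be the product of the level-$K$ null shares of the applied candidates. Relative to hypothesis $0$, hypothesis $i$ changes $\operatorname{Im}y^K$ by $\delta_n\mathbb I[i_n=i]$, where
$$\delta_n=\rho^{K-1}\operatorname{Im}\big(P_n(\zeta(-\varepsilon)-1)\big).$$
We have $|\delta_n|\le2g$, and $\delta_n=-g$ if there is no switch inside the episode. When $i_n=i$, the same change in the terminal cost can be produced at an unrevealed level:

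- if $r_n<j$, add $\delta_n\rho^{1-j}$ to $\mu_n$;
- if $j\le r_n\le K-2$, add $\delta_n\rho^{-r_n}$ to $\xi_{n,r_n+1}$.

These shifts have size at most $2\varepsilon\le1/2$, so on $\mathcal E$ no payload is clipped.

In case (b), we may even show the learner $y_t$ at every step. If $r_n<K$, all payloads sit in a lost report, and only that of candidate $i_n$ enters $y$. The choice of $i_n$ is made before any of these payloads has an effect. The shifts are:

- if $r_n<K$ and $i_n=i$, add $-\varepsilon$ to $\mu_n$;
- if $r_n=K$, add $-\varepsilon$ to $\xi_{n,i}$.

In all other situations the shift is zero. Write $\alpha_{n,i}$ for the shift of $\mu_n$ and $\alpha'_{n,i}$ for the shift of the remaining entries of $\Xi_n$, with $\alpha_{0,i}=0$. Evaluated on a run under hypothesis $0$, these are functions of $(\mathcal U,\Xi_1,\dots,\Xi_{n-1})$. Define recursively
$$\widetilde\Xi_n=\Xi_n+(\alpha_{n,i},\alpha'_{n,i})(\mathcal U,\widetilde\Xi_1,\dots,\widetilde\Xi_{n-1}).$$
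By induction on $n$, the following holds on $\mathcal E$: the observations and selections under hypothesis $i$ with data $(\mathcal U,\Xi)$ equal those under hypothesis $0$ with data $(\mathcal U,\widetilde\Xi)$.

*Step 5: Information.* Let $\mathsf P_0$ and $\mathsf P_i$ be the laws of $(\mathcal U,\Xi)$ and $(\mathcal U,\widetilde\Xi)$, and let $\mathbb E_0$ denote expectation under $\mathsf P_0$. Given $\mathcal U$ and the preceding vectors, the $n$th vector is Gaussian with covariance $\sigma^2I$ under both laws. The two means differ by $(\alpha_{n,i}-\alpha_{n^-,i},\,\alpha'_{n,i})$. The chain rule gives
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_i)=\frac1{2\sigma^2}\,\mathbb E_0\sum_n\big[(\alpha_{n,i}-\alpha_{n^-,i})^2+\|\alpha'_{n,i}\|^2\big].$$

Let $S$ be the number of switches. The vector $\alpha_n=(\alpha_{n,i})_{i\in\mathcal P}$ has at most one nonzero entry, of size at most $2g\rho^{-j}$. For $n\ge2$, it equals $\alpha_{n-1}$ whenever $r_{n-1},r_n<j$ and a single candidate is used throughout both episodes. So the expected number of $n$ with $\alpha_n\ne\alpha_{n-1}$ is at most $1+2\mathbb E_0S+2Tq^j$.

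If $\alpha_n\ne\alpha_{n^-}$, then $(n^-,n]$ contains such an index, and each index lies in at most $D$ intervals. Hence
$$\mathbb E_0\sum_n\|\alpha_n-\alpha_{n^-}\|^2\le CDg^2\rho^{-2j}(1+\mathbb E_0S+Tq^j).$$

For the other shifts, in case (a) we use $\mathbb P[r_n=r]\le q^r$ and $q<\rho^2$:
$$\mathbb E_0\sum_{n,i}\|\alpha'_{n,i}\|^2\le4g^2T\sum_{r\ge j}(q/\rho^2)^r\le Cg^2\rho^{-2j}Tq^j.$$
In case (b), this sum is at most $N\varepsilon^2Tq^K\le g^2\rho^{-2j}NTq^j$. Since $D/\sigma^2\le C\log^3T$, (6) gives in both cases
$$\frac1N\sum_i\mathrm{KL}(\mathsf P_0\|\mathsf P_i)\le C\log^3T\,\frac{g^2\rho^{-2j}}N\,(1+\mathbb E_0S+\lambda Tq^j)\le Cc_0^2\Big(1+\frac{\mathbb E_0S}\Phi\Big). \tag{7}$$

*Step 6: Regret.* Let $s_n$ be the candidate applied at the first step of episode $n$. Let $\Gamma_n(i)$ be the terminal cost of the fixed candidate $i$. The learner's terminal cost equals $\Gamma_n(s_n)$ if it does not switch inside the episode, and is at least $\Gamma_n(s_n)-2$ otherwise. Since $2\sqrt2-2>4/5$, its total cost exceeds that of candidate $i$ by at least
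$$\frac45S+\sum_n\big(\Gamma_n(s_n)-\Gamma_n(i)\big).$$

In case (a), the $n$th summand is $0$ under hypothesis $0$, and $(g/K)\,\mathbb I[s_n\ne i]$ under hypothesis $i$.

In case (b), the variables $\xi_{n,1},\dots,\xi_{n,N}$ are identically distributed and independent of $(s_n,\mu_n)$. Replacing $\xi_{n,s_n}$ by $\xi_{n,i}$ therefore preserves the expectation of the summand. After this replacement, the summand is $0$ under hypothesis $0$. Under hypothesis $i$, it is nonnegative and equals $(g/K)\,\mathbb I[s_n\ne i]$ on $\mathcal E$.

If $\mathbb E_0S\ge\Phi$, the expected regret under hypothesis $0$ is at least $4\Phi/5$.

Otherwise, choose $c_0$ so that (7) is at most $1/8$. By the inequalities of Pinsker and Jensen, the total variation distances between $\mathsf P_0$ and $\mathsf P_i$ average to at most $1/4$. Let $M_i=\#\{n:s_n=i\}$, viewed as a function of the data in a run under hypothesis $0$. By Step 4, the expected regret under hypothesis $i$ is at least
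$$\frac gK\Big(\frac78M-\mathbb E_{\mathsf P_i}M_i\Big).$$
Since $\sum_iM_i=M$, the average of this over $i$ is at least
$$\frac{gM}K\Big(\frac78-\frac1N-\frac14\Big)\ge\frac{gM}{8K}\ge\frac{c\,\Phi}{\log^{7/2}T}.$$

In either event, the disturbances are independent of the arrivals and of the learner's seed. Some fixed disturbance sequence therefore attains the bound. ∎

## 6 Conclusion

Online switching control keeps square-root regret, up to logarithms at the boundary, exactly when the observation loss rate is at most $1-\rho^2$. Beyond this rate, the optimal exponent for a fixed set of candidates rises continuously from $1/2$ toward the bandit value $2/3$. An algorithm combining telescoped replay, a correction from incurred costs and a stop-loss rule attains these exponents with a bounded state. The logarithmic factors, and the dependence on intermediate $N$ under state reports, are left open.

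## Appendix A. Proof of Lemma 1

Count time $0$ as a switching time. Consecutive switching times $s<s'$ satisfy $s'-s\ge\tau$, so E-ISS gives $\|x_{s'}\|\le\kappa\rho_0^\tau\|x_s\|+\beta W$. The norm at every switching time is thus at most $\|x_0\|+\beta W/(1-\kappa\rho_0^\tau)$. One more application of E-ISS gives $\|x_t\|\le X$.

Now let $J_t=i$ on an interval starting at $s$. Inside this interval the filter can only switch to $i$, and any lock present at time $s$ has expired by $s+\tau$. Hence $I_t=i$ for all $t\ge s+\tau$ in the interval. For these $t$, $\delta$-ES gives $\|x_t-x_t^{(i)}\|\le2X\kappa_\delta\rho^{t-s-\tau}$. The corresponding cost differences are bounded by a geometric series, and the first $\tau$ steps contribute at most $C\tau$. ∎

## Appendix B. Proof of Lemma 2

(i) The expectation of (2) telescopes to $c_{t,K_t}^{(i)}$. By (1), the bias of $\widetilde H(i)$ is at most $C\sum_t\rho^{K_t}\le C(1+m\rho^K)$.

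By (1) again, the $k$th term of (2) has second moment at most $C\rho^{2k}q^{-k}$. The $k$th terms at times more than $k$ apart are independent. Their sum over the block therefore has variance at most $Cm(2k+1)\rho^{2k}q^{-k}$. Minkowski's inequality over $k$ gives $\mathrm{Var}\,\widetilde H(i)\le CmV_K^2$.

(ii) Let $\Delta_t=h_t(i)-\mathbb Eh_t(i)$. Since $q<\rho^2$, the sums $\sum_{k\le K}(\rho/q)^k$ and $\sum_{k\le K}(\rho/\sqrt q)^k$ are within a constant factor of their last terms. Using $m\le q^{-K}\le m/q$, we obtain
$$|\Delta_t|\le Cm^{1-\theta/2},\qquad m\,\mathbb E\Delta_t^2\le Cm^{2-\theta},\qquad |\mathbb E\widetilde H(i)-L(i)|\le Cm^{1-\theta/2}.$$
Choose a constant $C_0\ge1$ such that, with $s_0=C_0m^{1-\theta/2}$, these three quantities are at most $s_0$, $s_0^2$ and $s_0$. Put $s=(K+2)s_0$.

Within a residue class of $t$ modulo $K+2$, the $\Delta_t$ are independent. Since $e^y\le1+y+y^2$ for $|y|\le1$, each class sum $\Sigma$ satisfies $\mathbb Ee^{\pm\Sigma/s_0}\le e$. By convexity over the classes, $\mathbb E\exp(\pm\sum_t\Delta_t/s)\le e$. Including the bias, we get
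$$\mathbb E\exp\big(|\widetilde H(i)-L(i)|/s\big)\le2e^2.$$

The summands of $Y^i$ are bounded by $q^{-2}$, and each depends on two consecutive arrivals. The bias of $Y^i$ is at most $C$ by (3). After enlarging $C_0$, the same argument gives the same bound for $Y^i$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{Z(i)/(2s)}\le2e^2$.

Take $\Lambda=2s\log(2s)$. Since $s\ge2$ and $s\ge\sqrt m$, this lies in the stated range, and $\mathbb EZ(i)^2\le Cs^2\le C\Lambda^2$. Finally, $(y)_+\le e^y$ gives
$$\mathbb E(Z(i)-\Lambda)_+\le2s\,e^{-\Lambda/(2s)}\,\mathbb Ee^{Z(i)/(2s)}\le2e^2.\qquad∎$$

## Appendix C. Proof of Lemma 3

On the event $A=i$, the actual run agrees with the run $J_t\equiv i$ until $U$ is first exceeded. Both running totals are nondecreasing, so $Y_t>U$ if and only if $Y_t^i>U$. Given $A=i$ and $B=i'$, this event has probability $(q^2/m)\,\mathbb EY_t^i$.

Write $d_t=c_t^{(i)}-c_t^{(i')}\in[-1,1]$. By (3),
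$$\mathbb E\sum_tc_t^{(J_t)}\le\langle p,L\rangle-\frac{q^2}m\sum_{i,i'}p_ip_{i'}\sum_{s<t}c_s^{(i)}d_t+C,$$
where $s$ and $t$ range over the block. Exchanging $i$ and $i'$ and averaging gives
$$\begin{aligned}\sum_{i,i'}p_ip_{i'}\sum_{s<t}c_s^{(i)}d_t&=\frac12\sum_{i,i'}p_ip_{i'}\sum_{s<t}d_sd_t\\&=\frac14\sum_{i,i'}p_ip_{i'}\Big[(L(i)-L(i'))^2-\sum_td_t^2\Big]\ \ge\ \frac12\mathrm{Var}_p(L)-\frac m4.\end{aligned}$$
Substituting this bound proves the lemma. ∎

## Appendix D. Discussion

*Linear-quadratic problems have no threshold.* Suppose that the plant and the candidates are linear, the disturbances are additive, and the costs are quadratic. Then $c_{t,K_t}^{(i)}$ is a sum of terms that involve at most two effects $z_{t-k},z_{t-k'}$. Such a term has size at most $C\rho^{k+k'}$, where an absent effect counts as lag $0$. It is computable with probability at least $q^4$.

Weight each term by the inverse of its own probability and take $K=m$. The proof of Lemma 2(i) then gives bias $O(1)$ and variance $O(m)$, and (4) yields regret $O(\sqrt{T\log N})$ for every $q>0$. The threshold comes from costs that depend jointly on many past disturbances, and the assumptions of Section 2 allow this.

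*Intermittent replay of a fully observed plant.* The proof of Theorem 5(b) allows the learner to see $(y_t,\bar u_t)$ at every step. These coordinates form a plant on their own, and the remaining coordinate $\bar w$ acts as a disturbance sensor. The same threshold and the same exponent of $T$ therefore hold when the state is always observed, the plant need not be replayable, and the disturbance is measured with probability $q$. The upper bound applies because each such measurement, together with the observed state, is an effect report.
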